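# Sharp error tolerances for primal convergence of an inexact primal-dual method with correction step

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact primal-dual method with correction step of Fang, Hu and Chen converges when its primal tolerances $\delta_k$ and the square roots of its dual tolerances $\varepsilon_k$ are summable. We determine how far the condition on $\varepsilon_k$ can be relaxed if only the primal iterates have to converge. We keep their step-size and rank conditions, and assume that $\sum\delta_k<\infty$ and that the set of saddle points is nonempty and bounded. The answer depends on the dimension $n$ of the dual space. The primal iterates converge if $n=2$ and $\sqrt{\varepsilon_k}=O(1/k)$, and if $n\le4$ and $\sqrt{\varepsilon_k}=O(1/(k\ln k))$. Neither bound can be multiplied by a factor tending to infinity, the first for $n=2$ and the second for $n=3,4$ with at least two primal variables. For $n\ge5$ no relaxation is possible: whenever $\sum\sqrt{\varepsilon_k}=\infty$, the primal iterates can fail to converge on some problem. In these counterexamples the step sizes are constant, only the correction step is inexact, and the dual iterates converge to the unique dual solution.

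**Key Words.** primal-dual method, correction step, inexact proximal operator, nonsummable errors, critical dimension

## 1 Introduction

Throughout, $f$ and $g$ are proper lower semicontinuous (l.s.c.) convex functions on $X=\mathbb R^m$ and $Y=\mathbb R^n$, and $A\in\mathbb R^{n\times m}$ has full column rank. We study the problem
$$\min_{x\in X}\max_{y\in Y}\ L(x,y)=f(x)+y^TAx-g(y).\tag{1.1}$$
Its saddle points form a product $X^*\times Y^*$ of primal and dual solutions. In imaging applications $x$ is the restored image and $y$ is an auxiliary variable.

First-order methods for (1.1), such as those of [2, 3, 16], evaluate proximal operators, often only approximately. The usual convergence condition is summability of the errors. It was used in [13] for the proximal point algorithm and in [4, 12] for primal-dual methods. Relative error criteria [15] avoid it by tying each error to the current step. For nonsummable absolute errors, the papers [10, 12, 14] bound objective values or gaps, and [9, 17] produce approximate solutions. Neither kind of conclusion says that the iterates have a limit.

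Fang, Hu and Chen [6] introduced an inexact version of the method of [16]. Each iteration consists of a dual prediction, a primal step and a dual correction. The primal step has tolerance $\delta_k$ and each dual step has tolerance $\varepsilon_k/2$. By [6, Theorem 3.2], the iterates converge if
$$\sum_k\delta_k<\infty\qquad\text{and}\qquad\sum_k\sqrt{\varepsilon_k}<\infty.\tag{1.2}$$
For tolerances of order $k^{-2\alpha-1}$ this requires $\alpha>1/2$, although the ergodic gap is shown there to vanish for every $\alpha>0$.

The second condition in (1.2) is needed for the dual iterates for a trivial reason. If $f$ is the indicator function of $\{0\}$ and $g$ is that of a ball, the errors add up and move the dual iterate around in $Y^*$. This example says nothing about the primal iterates, or about problems with a unique dual solution. The square root in (1.2) comes from the correction step alone, whose error reaches $x$ only through the coupling term. We therefore ask which tolerances guarantee that the primal iterates converge.

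Under the step-size conditions of [6], with $\sum\delta_k<\infty$ and $X^*\times Y^*$ nonempty and bounded, we obtain the following answer.

| Dual dimension | $\{x^k\}$ converges on every problem if | $\{x^k\}$ can diverge on some problem if |
|---|---|---|
| $n=1$ | $\sum\varepsilon_k<\infty$ | $\sum\varepsilon_k=\infty$ |
| $n=2$ | $\sqrt{\varepsilon_k}=O(1/k)$ | $k\sqrt{\varepsilon_k}\to\infty$ |
| $n=3,4$ | $\sqrt{\varepsilon_k}=O(1/(k\ln k))$ | $k\ln k\,\sqrt{\varepsilon_k}\to\infty$ and $m\ge2$ |
| $n\ge5$ | $\sum\sqrt{\varepsilon_k}<\infty$ (from [6]) | $\sum\sqrt{\varepsilon_k}=\infty$ |

The counterexamples exist for every choice of $A$, of the metrics and of admissible constant step sizes. Thus the second condition in (1.2) is necessary for primal convergence exactly when $n\ge5$. We know of no earlier dimension-dependent error thresholds of this kind. For polyhedral problems we also show that $\sum\varepsilon_k<\infty$ suffices in every dimension.

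The critical dimension has a geometric source. If the primal solution is not unique, the dual sublevel sets are nested convex sets that are almost $(n-1)$-dimensional. The squared Hausdorff distances between successive nested compact convex sets are summable in $\mathbb R^3$, but need not be in $\mathbb R^4$. The closest earlier use of such geometry that we know is in [1], where nested planar sets with nonsummable Hausdorff distances give a convex function without the Kurdyka-Łojasiewicz property. Our packing of spherical caps is of the kind used for the metric entropy of convex sets [5]. The threshold $1/(k\ln k)$ comes from resonance: an oscillation of frequency $\omega$ can pass dual errors to the primal variable throughout the period $\omega^{-1}\le k\le\omega^{-3/2}$.

Section 2 contains definitions and auxiliary lemmas. Section 3 recalls the method and proves the convergence theorems. Section 4 constructs the counterexamples, and Section 5 concludes.

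## 2 Preliminaries

Let $h$ be a proper l.s.c. convex function on a Euclidean space and let $\tau>0$. We write $\partial_\varepsilon h$ for the $\varepsilon$-subdifferential, $h^*$ for the conjugate, $d_H$ for the Hausdorff distance, and $t_+=\max\{t,0\}$.

**Definition 2.1** ([6, 12]). We write $z\approx_1^\varepsilon\operatorname{prox}_{\tau h}(w)$ if $z$ minimizes $h+\frac1{2\tau}\|\cdot-w\|^2$ up to an error $\varepsilon$ in value. We write $z\approx_2^\varepsilon\operatorname{prox}_{\tau h}(w)$ if $(w-z)/\tau\in\partial_\varepsilon h(z)$.

**Lemma 2.1** ([14]; [12, (2.5) and Lemma 2.6]). *If $z\approx_1^\varepsilon\operatorname{prox}_{\tau h}(w)$, then $(w+e-z)/\tau\in\partial_\varepsilon h(z)$ for some $e$ with $\|e\|\le\sqrt{2\tau\varepsilon}$. Conversely, if $\|e\|\le\sqrt{2\tau\varepsilon}$, then $\operatorname{prox}_{\tau h}(w+e)\approx_1^\varepsilon\operatorname{prox}_{\tau h}(w)$.*

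The next three lemmas are elementary.

**Lemma 2.2.** *If $C_1\supset C_2\supset\cdots$ are nonempty compact convex subsets of $\mathbb R^3$, then $\sum_i d_H(C_i,C_{i+1})^2<\infty$.*

*Proof.* Scale so that $\operatorname{diam}C_1\le1$, and let $U$ be the unit ball. Let $z\in C_i$ have distance $h=d_H(C_i,C_{i+1})>0$ from $C_{i+1}$. There is a unit vector $v$ with $\langle v,\cdot\rangle\le\langle v,z\rangle-h$ on $C_{i+1}$. Hence a cap of $z+U$ of height $h$ lies in $(C_i+U)\setminus(C_{i+1}+U)$. Its volume is $\pi h^2(3-h)/3\ge2h^2$. These caps are disjoint subsets of $C_1+U$. ∎

**Lemma 2.3.** *Let $\{v_i\}$ be a bounded sequence in $\mathbb R^n$ with $|\langle v_i,v_j\rangle|\le C2^{-i}$ whenever $j\ge i+4$. Then $\sum_i\|v_i\|<\infty$.*

*Proof.* Scale so that $\|v_i\|<1$. Fix $l\ge1$ and consider the indices with $2^{-l}\le\|v_i\|<2^{1-l}$. At most $2l+O(1)$ of them satisfy $C2^{-i}>4^{-l}/2$. Among the others, those in one residue class modulo $4$ give vectors with pairwise angles at least $\pi/3$, so each class has at most $3^n$ of them. Hence $\sum_i\|v_i\|\le\sum_l(2l+O(1))2^{1-l}<\infty$. ∎

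**Lemma 2.4.** *Let $\varphi:\mathbb R\to[0,\infty]$ be l.s.c. and convex with $\varphi(0)=0$, and let $M,\Omega>0$. There are closed intervals $[-\Omega,\Omega]\supset J_1\supset J_2\supset\cdots$ containing $0$ such that*
$$\operatorname{dist}(u,J_k)\le\frac kM\varphi(u)\quad(|u|\le\Omega),\qquad\sum_k\max_{J_k}\varphi<\infty.$$

*Proof.* As the right endpoint of $J_k$ take a maximizer $\eta_k$ of $Mu/k-\varphi(u)$ on $[0,\Omega]$. Then $\frac Mk(u-\eta_k)\le\varphi(u)$ on $[0,\Omega]$, and $\varphi(\eta_k)\le M\Omega/k\to0$. Comparing $\eta_k$ with $\eta_{k+1}$ gives
$$\frac M{k+1}(\eta_k-\eta_{k+1})\le\varphi(\eta_k)-\varphi(\eta_{k+1})\le\frac Mk(\eta_k-\eta_{k+1}).$$
Therefore $\eta_k\ge\eta_{k+1}$ and $\sum_k\varphi(\eta_k)=\sum_kk\,(\varphi(\eta_k)-\varphi(\eta_{k+1}))\le M\Omega$. The left endpoints are treated symmetrically. ∎

## 3 Main results

Let $R$ and $S$ be symmetric positive definite $n\times n$ matrices. As in [6], the step sizes are positive and nondecreasing, and
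$$\tau_k\le\bar\tau,\qquad\lambda_k\le\bar\lambda,\qquad R-\bar\tau\bar\lambda S^{-1}\succ0.$$
We equip $X$ and $Y$ with the inner products given by $A^TRA$ and $S$. All norms, adjoints, subdifferentials, conjugates and proximal operators refer to them. With $K=S^{-1}A$ we have $y^TAx=\langle Kx,y\rangle$. The map $K$ is injective and $\bar\tau\bar\lambda\|K\|^2<1$. The method of [6] takes the following form.

**Algorithm 1.** Given $x^0\in X$ and $\bar y^0\in Y$, compute for $k=0,1,\dots$
$$y^{k+1}\approx_2^{\varepsilon_{k+1}/2}\operatorname{prox}_{\tau_kg}(\bar y^k+\tau_kKx^k),\tag{3.1}$$
$$x^{k+1}\approx_2^{\delta_{k+1}}\operatorname{prox}_{\lambda_kf}(x^k-\lambda_kK^*y^{k+1}),\tag{3.2}$$
$$\bar y^{k+1}\approx_1^{\varepsilon_{k+1}/2}\operatorname{prox}_{\tau_kg}(\bar y^k+\tau_kKx^{k+1}).\tag{3.3}$$

The following assumption is in force throughout this section.

**Assumption 3.1.** The set $Z^*=X^*\times Y^*$ is nonempty and bounded, $\sum\varepsilon_k<\infty$ and $\sum\delta_k<\infty$.

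By translating the variables and absorbing affine terms into $f$ and $g$, we may place any chosen saddle point at the origin and arrange that
$$f\ge0,\qquad g\ge0,\qquad f(0)=g(0)=0.$$
The letters $c$ and $C$ denote positive constants that do not depend on any running index. Put
$$r_k=\sqrt{\varepsilon_{k+1}},\qquad\Phi_k(x)=\frac{\|x^k-x\|^2}{2\lambda_k},\qquad\Psi_k(y)=\frac{\|\bar y^k-y\|^2}{2\tau_k},$$
$$\rho_k=\|x^{k+1}-x^k\|+\|y^{k+1}-\bar y^k\|+\|\bar y^{k+1}-y^{k+1}\|,\qquad D_k=-L(x^{k+1},y^{k+1})-\frac{\|x^{k+1}-x^k\|^2}{2\lambda_k}.$$
By Lemma 2.1 there is $e^k$ with $\|e^k\|\le\sqrt{\tau_k}\,r_k$ and
$$Kx^{k+1}+(\bar y^k+e^k-\bar y^{k+1})/\tau_k\in\partial_{\varepsilon_{k+1}/2}\,g(\bar y^{k+1}).$$

The first two inequalities below are essentially [6, Lemmas 3.1 and 3.2], with the sign of the error term retained.

**Lemma 3.1.** *For every such $e^k$ and all $x\in\operatorname{dom}f$, $y\in\operatorname{dom}g$,*
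$$\Phi_{k+1}(x)-\Phi_k(x)\le D_k+L(x,y^{k+1})+\delta_{k+1},\tag{3.4}$$
$$D_k+c\rho_k^2\le\Psi_k(y)-\Psi_{k+1}(y)-L(x^{k+1},y)+\tau_k^{-1}\langle e^k,\bar y^{k+1}-y\rangle+\varepsilon_{k+1},\tag{3.5}$$
$$L(x^{k+1},y)-L(x,y^{k+1})\le C\rho_k\|(x^{k+1}-x,\,y^{k+1}-y)\|+\varepsilon_{k+1}+\delta_{k+1}.\tag{3.6}$$

*Proof.* Steps (3.2) and (3.1) say that
$$L(x^{k+1},y^{k+1})-L(x,y^{k+1})\le\lambda_k^{-1}\langle x^k-x^{k+1},x^{k+1}-x\rangle+\delta_{k+1},$$
$$L(x^{k+1},y)-L(x^{k+1},y^{k+1})\le\langle K(x^{k+1}-x^k)+\tau_k^{-1}(y^{k+1}-\bar y^k),\,y-y^{k+1}\rangle+\varepsilon_{k+1}/2.$$
Their sum gives (3.6). The first gives (3.4) after expanding the inner product and using $\lambda_k\le\lambda_{k+1}$.

Now take $y=\bar y^{k+1}$ in the second inequality and add
$$L(x^{k+1},y)-L(x^{k+1},\bar y^{k+1})\le\tau_k^{-1}\langle\bar y^{k+1}-\bar y^k-e^k,\,y-\bar y^{k+1}\rangle+\varepsilon_{k+1}/2.$$
Since $\tau_k\le\tau_{k+1}$, this yields
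$$\begin{aligned}L(x^{k+1},y)-L(x^{k+1},y^{k+1})\le{}&\Psi_k(y)-\Psi_{k+1}(y)-\frac{\|y^{k+1}-\bar y^k\|^2+\|\bar y^{k+1}-y^{k+1}\|^2}{2\tau_k}\\&+\langle K(x^{k+1}-x^k),\bar y^{k+1}-y^{k+1}\rangle+\tau_k^{-1}\langle e^k,\bar y^{k+1}-y\rangle+\varepsilon_{k+1}.\end{aligned}$$
The term containing $K$ is at most
$$\sqrt{\bar\tau\bar\lambda}\,\|K\|\Big(\frac{\|x^{k+1}-x^k\|^2}{2\lambda_k}+\frac{\|\bar y^{k+1}-y^{k+1}\|^2}{2\tau_k}\Big).$$
The factor in front is less than $1$, so (3.5) follows. ∎

**Lemma 3.2.** *We have $\operatorname{dist}((x^k,\bar y^k),Z^*)\to0$ and $\rho_k\to0$. In particular, all iterates are bounded.*

*Proof.* Let $E_k=\min_{(x,y)\in Z^*}(\Phi_k(x)+\Psi_k(y))$. Add (3.4) and (3.5) at the minimizer and use Young's inequality:
$$E_{k+1}\le E_k-c\rho_k^2+Cr_k\sqrt{E_k}+C(\varepsilon_{k+1}+\delta_{k+1}).\tag{3.7}$$

We claim that $E_k\to0$ along any subsequence on which $\rho_k\to0$. Otherwise, along a further subsequence, $z^k=(x^{k+1},y^{k+1})$ has distance greater than some $\eta>0$ from $Z^*$. Choose $\theta_k\in(0,1)$ with $\operatorname{dist}(\theta_kz^k,Z^*)=\eta$. Since $Z^*$ is bounded, we may assume that $\theta_kz^k\to\hat z\notin Z^*$.

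The operator $\mathcal T(x,y)=(\partial f(x)+K^*y)\times(\partial g(y)-Kx)$ is maximal monotone with zero set $Z^*$. For $z=(x,y)$ and $v\in\mathcal Tz$ we have $\langle v,-z\rangle\le0$ and $\langle v,z^k-z\rangle\le L(x^{k+1},y)-L(x,y^{k+1})$. By (3.6),
$$\langle v,\theta_kz^k-z\rangle\le C\rho_k\|\theta_k(z^k-z)\|+\varepsilon_{k+1}+\delta_{k+1}\to0.$$
So $\langle v,\hat z-z\rangle\le0$ on the whole graph of $\mathcal T$. Maximality gives $\hat z\in Z^*$, a contradiction.

Fix $\eta>0$. By the claim, $\rho_k$ is bounded away from zero over the large $k$ with $E_k\ge\eta$. For these $k$, (3.7) and Young's inequality give $E_{k+1}\le(1+C_\eta\varepsilon_{k+1})E_k-c_\eta$ with $c_\eta>0$. For the other large $k$, (3.7) gives $E_{k+1}\le2\eta$. Since $\sum\varepsilon_k<\infty$, it follows that $E_k<\eta$ infinitely often and that $\limsup E_k\le2\eta$. Hence $E_k\to0$, and then $\rho_k\to0$ by (3.7). ∎

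The next lemma is a one-sided version of Opial's argument [11].

**Lemma 3.3.** *If $\liminf_N\sum_{k<N}D_k<\infty$, then $\{x^k\}$ converges to a point of $X^*$.*

*Proof.* For $x\in X^*$ we have $L(x,y^{k+1})\le0$. By (3.4), the sequence $\Phi_N(x)-\sum_{k<N}(D_k+\delta_{k+1})$ is nonincreasing. It is bounded below along a subsequence, so it converges. Hence $\Phi_N(x')-\Phi_N(x'')$ converges for all $x',x''\in X^*$, and therefore so does $\langle x^N,x'-x''\rangle$. By Lemma 3.2 this applies to any two cluster points of the bounded sequence $\{x^k\}$, and shows that they coincide. ∎

**Remark 3.1.** If $\sum r_k<\infty$, then (3.5) with $y=0$ verifies the hypothesis of Lemma 3.3. This recovers primal convergence under (1.2).

Define
$$a^k=\lambda_k^{-1}(x^k-x^{k+1})-K^*y^{k+1}\in\partial_{\delta_{k+1}}f(x^{k+1}),\qquad G_k=f^*(a^k)+g(y^{k+1}).$$
Both terms of $G_k$ are finite and nonnegative.

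**Lemma 3.4.** *Suppose that $D_k\le\Theta_k-\Theta_{k+1}+\frac12G_k+\sigma_k$ for all large $k$, where $\Theta_k\ge0$ and $\sum|\sigma_k|<\infty$. Then $\{x^k\}$ converges to a point of $X^*$.*

*Proof.* From $f^*(a^k)\le\langle a^k,x^{k+1}\rangle-f(x^{k+1})+\delta_{k+1}$ we get $G_k\le\Phi_k(0)-\Phi_{k+1}(0)+D_k+\delta_{k+1}$. Thus $\sum_{k<N}D_k\le C+\frac12\sum_{k<N}D_k$, and Lemma 3.3 applies. ∎

If $X^*$ is a singleton, primal convergence follows from Lemma 3.2. In the proofs below we may therefore place the origin at the midpoint of two primal solutions $\pm x^\circ$, with $x^\circ\ne0$. Then $f(\pm x^\circ)=0$ and $L(\pm x^\circ,\cdot)\le0$, so
$$g(y)\ge|\langle Kx^\circ,y\rangle|,\qquad f^*(a)\ge|\langle a,x^\circ\rangle|,\qquad Kx^\circ\ne0.\tag{3.8}$$

**Theorem 3.1.** *Let Assumption 3.1 hold. If $n=1$, or if $f$ and $g$ are polyhedral, then $\{x^k\}$ converges to a primal solution.*

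*Proof.* In both cases
$$\operatorname{dist}(y^{k+1},Y^*)\le C(G_k+\rho_k).$$
For $n=1$ this follows from (3.8). In the polyhedral case we use Hoffman's bound [7]: a nonnegative polyhedral convex function with a nonempty zero set dominates a positive multiple of the distance to that set. We apply it at $(y^{k+1},a^k)$ to $g(y)+f^*(a)+\|a+K^*y\|_1$, whose zero set is $\{(y,-K^*y):y\in Y^*\}$.

Put $\Theta_k=\min_{Y^*}\Psi_k$ and use (3.5) at the projection of $\bar y^k$ onto $Y^*$. This gives
$$D_k+c\rho_k^2\le\Theta_k-\Theta_{k+1}+Cr_k(G_k+\rho_k)+\varepsilon_{k+1}.$$
Since $r_k\to0$ and $Cr_k\rho_k\le c\rho_k^2+C'\varepsilon_{k+1}$, Lemma 3.4 applies. ∎

**Remark 3.2.** The anisotropic TV-L$_1$ model of [6, Section 4] is polyhedral, and its saddle set is nonempty and bounded under the null space condition assumed there. With tolerances $O(k^{-2\alpha-1})$ in all three steps, the restored images therefore converge for every $\alpha>0$.

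**Theorem 3.2.** *Let Assumption 3.1 hold. If $n=2$ and $\sqrt{\varepsilon_k}=O(1/k)$, then $\{x^k\}$ converges to a primal solution.*

*Proof.* Use orthonormal coordinates $y=(p,u)$ with $Kx^\circ$ on the $p$-axis, and let $b=K^*(0,1)$. Then $b\perp x^\circ$. If $m=2$, the vectors $x^\circ,b$ form a basis of $X$. If $m=1$, then $b=0$. Define
$$\varphi_1(u)=\min_pg(p,u),\qquad\varphi_2(u)=\min_\xi f^*(\xi x^\circ-ub).$$
By (3.8) the minima are attained, and both functions satisfy the hypotheses of Lemma 2.4.

Write $y^{k+1}=(p_k,u_k)$, so that $|p_k|\le CG_k$ by (3.8). By the definition of $a^k$ we can write $a^k=\xi_kx^\circ-u_k'b$ with $|u_k'-u_k|\le C(\rho_k+|p_k|)$. Thus $G_k\ge\varphi_1(u_k)+\varphi_2(u_k')$.

Let $\Omega$ bound all $|u_k|$ and $|u_k'|$, and fix $M>4\sup_kkr_k/\sqrt{\tau_0}$. Let $I_k$ be the intersection of the intervals that Lemma 2.4 assigns to $\varphi_1$ and $\varphi_2$. The sequences $\beta_k=\max_{I_k}(\varphi_1+\varphi_2)$ and $d_H(I_k,I_{k+1})$ are summable. The distance to the intersection of two intervals containing $0$ is the larger of the distances to them. Hence
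$$\operatorname{dist}(\bar y^k,\{0\}\times I_k)\le\frac kMG_k+C(G_k+\rho_k).\tag{3.9}$$

Let $(0,\hat u)$ be the projection of $\bar y^k$ onto $\{0\}\times I_k$. Choose $w=(\hat p,\hat u)$ with $g(w)=\varphi_1(\hat u)$, and $a=\hat\xi x^\circ-\hat ub$ with $f^*(a)=\varphi_2(\hat u)$. By (3.8), $|\hat p|+|\hat\xi|\le C\beta_k$, so $\|a+K^*w\|\le C\beta_k$. Consequently
$$-L(x^{k+1},w)\le g(w)+f^*(a)-\langle x^{k+1},a+K^*w\rangle\le C\beta_k.$$
With $\Theta_k=\min_{\{0\}\times I_k}\Psi_k$, we also have
$$\Psi_k(w)-\Psi_{k+1}(w)\le\Theta_k-\Theta_{k+1}+C\beta_k+Cd_H(I_k,I_{k+1}).$$
Now (3.5) at $y=w$, together with (3.9) and the choice of $M$, gives
$$D_k+c\rho_k^2\le\Theta_k-\Theta_{k+1}+\big(\tfrac14+Cr_k\big)G_k+Cr_k\rho_k+\sigma_k$$
with $\sigma_k$ summable. Lemma 3.4 applies as before. ∎

**Theorem 3.3.** *Let Assumption 3.1 hold. If $n\le4$ and $\sqrt{\varepsilon_k}=O(1/(k\ln k))$, then $\{x^k\}$ converges to a primal solution.*

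*Proof.* Let $B\subset X$ and $B'\subset Y$ be closed balls centred at the origin that contain all iterates. Put
$$d(y)=\sup_{x\in B\cap\operatorname{dom}f}(-L(x,y)),\qquad Y(j)=\{y\in B':d(y)\le2^{-j}\}.$$
The function $d$ is l.s.c. and convex, with $d\ge g$ and $d(0)=0$. The sets $Y(j)$ are nested, compact and convex, and contain $0$.

Call the integers in $[2^j,2^{j+1})$ *block $j$*, and call the union of the blocks with $2^i\le j<2^{i+1}$ *epoch $i$*. We consider only large $i$. In block $j$ of epoch $i$ we have $r_k\le C2^{-j-i}$. So the sum of $r_k$ is at most $C2^{-i}$ over such a block, and at most $C$ over the epoch.

*Step 1: estimates within an epoch.* For $x\in B\cap\operatorname{dom}f$ and $y\in B'\cap\operatorname{dom}g$, (3.4) and (3.5) give
$$\Phi_{k+1}(x)+\Psi_{k+1}(y)+c\rho_k^2\le\Phi_k(x)+\Psi_k(y)+L(x,y^{k+1})+d(y)+Cr_k+\delta_{k+1}.\tag{3.10}$$
Taking $x=0$ and $y=0$ shows that $\sum\rho_k^2\le C$ over each epoch.

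Cut each block of epoch $i$ into $4^i$ *windows* of equal length. For a window $W$ in block $j$, let $y_W$ be the mean of $y^{k+1}$ over $k\in W$. Sum (3.10) over $W$ with $y=0$, use the convexity of $-L(x,\cdot)$, and take the supremum over $x$. This gives
$$d(y_W)\le C/|W|=C4^i2^{-j}.\tag{3.11}$$

Next define the seminorm $|v|_i=\max\{|\langle v,w\rangle|:w\in Y(2^{i+1})\}$. We claim that
$$\sum_{k\in\text{epoch }i}|\bar y^{k+1}-\bar y^k|_i\le C.\tag{3.12}$$
Let $w\in Y(2^{i+1})$. The epoch has fewer than $2^{2^{i+1}}$ elements. By (3.10), the positive increments of the bounded sequence $V_k(w)=\Phi_k(0)+\Psi_k(w)$ therefore have sum at most $C$ over the epoch. So its total variation there is at most $C$. Since $\{\tau_k\}$ is monotone and bounded, the same is true of
$$\langle\bar y^k,w\rangle=\tfrac12\|w\|^2-\tau_k(V_k(w)-V_k(0)).$$
Choose from $Y(2^{i+1})$ a basis of its span with maximal absolute determinant. By Cramer's rule, every element of $Y(2^{i+1})$ has coordinates in $[-1,1]$ in this basis. Adding the variation bounds for the basis vectors proves (3.12).

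*Step 2: most iterates are close to the mean of their window.* Call an index $k$ in block $j$ of epoch $i$ *good* if $\rho_k+\delta_{k+1}\le2^{-j/4}$ and its window $W$ satisfies $\sum_{l\in W}|\bar y^{l+1}-\bar y^l|_i\le2^{-i}$. Call it *bad* otherwise.

By Step 1, the first condition fails for at most $C2^{j/2}$ indices of the block, and the second for at most $C2^i$ windows. The proportion of bad indices in the block is thus at most $C2^{-i}$. Hence every block contains a good index, and
$$\sum_{k\text{ bad}}r_k<\infty.\tag{3.13}$$

Let $k\in W$ be good. The mean of $\rho_l$ over $W$ is at most $C|W|^{-1/2}$, so
$$|y^{k+1}-y_W|_i\le C\rho_k+2^{-i}+C|W|^{-1/2}\le C2^{-i}.$$
By (3.6) with $y=0$ we have $d(y^{k+1})\le C2^{-j/4}$. Together with (3.11), this shows that $y^{k+1}$ and $y_W$ both lie in $Y(2^{i-3})$.

Let $v_i$ be the longest of the vectors $y^{k+1}-y_W$ over the good indices of epoch $i$. If $i'\ge i+4$, then $v_{i'}$ is a difference of two points of $Y(2^{i+1})$, so $|\langle v_i,v_{i'}\rangle|\le2|v_i|_i\le C2^{-i}$. By Lemma 2.3, the numbers
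$$\gamma_i=\|v_i\|+\|v_{i+1}\|+2^{-i/2}$$
are summable.

*Step 3: summation of $D_k$.* Let $l_i$ be the power of two with $2^i\gamma_i\le l_i<2^{i+1}\gamma_i$. For large $i$ we have $2^{i/2}\le l_i\le2^i$. Let $j_1<j_2<\cdots$ enumerate, over all large $i$, the multiples of $l_i$ in $[2^i,2^{i+1})$. Each $i$ contributes at most $1/\gamma_i$ terms. Choose a good index $k_\nu$ in block $j_\nu$, and put
$$Y_\nu=Y(j_\nu),\qquad H_\nu=d_H(Y_{\nu-1},Y_{\nu+2}).$$
By (3.8), $Y_\nu$ is within Hausdorff distance $C2^{-j_\nu}$ of its orthogonal projection onto $(Kx^\circ)^\perp$. These projections are nested and lie in a space of dimension $n-1\le3$. Lemma 2.2 and the triangle inequality give $\sum_\nu H_\nu^2<\infty$. This is the only use of the bound $n\le4$.

Let $j_\nu\in[2^i,2^{i+1})$, and let $k\in[k_\nu,k_{\nu+1})$ be good, with window $W$. Then $k$ lies in epoch $i$ or $i+1$. Since $j_\nu-j_{\nu-1}\ge2^{(i-1)/2}$, (3.11) gives $y_W\in Y_{\nu-1}$ for large $i$. Hence
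$$\operatorname{dist}(\bar y^k,Y_{\nu+2})\le\rho_k+\|y^{k+1}-y_W\|+H_\nu\le\gamma_i+H_\nu.$$
We also have
$$\sum_{k_\nu\le k<k_{\nu+1}}r_k\le C(l_i+1)2^{-i}\le C\gamma_i,\qquad k_{\nu+1}2^{-j_{\nu+2}}\le2^{1-2^{i/2}}\le\gamma_i^2.$$

For each $k\in[k_\nu,k_{\nu+1})$, apply (3.5) at the projection $y$ of $\bar y^k$ onto $Y_{\nu+2}$. Then $-L(x^{k+1},y)\le2^{-j_{\nu+2}}$, and the quantities $\min_{Y_{\nu+2}}\Psi_k$ telescope. Since $k_\nu$ is good, we obtain
$$\sum_{k_\nu\le k<k_{\nu+1}}D_k\le C(\gamma_i^2+H_\nu^2)+C\sum_{k_\nu\le k<k_{\nu+1}}\big(\varepsilon_{k+1}+r_k\mathbf 1_{k\text{ bad}}\big).$$
Now sum over $\nu$. The terms $\gamma_i^2$ add up to at most $\sum_i\gamma_i$, the $H_\nu^2$ are summable, and the remaining terms are summable by (3.13). Lemma 3.3 completes the proof. ∎

## 4 Counterexamples

Fix any $A$, $R$, $S$ and any constant step sizes $\tau,\lambda$ with $R-\tau\lambda S^{-1}\succ0$. After dividing the inner products of $X$ and $Y$ by $\lambda$ and $\tau$, we may assume that $\tau=\lambda=1$. A singular value decomposition gives orthonormal coordinates in which
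$$\langle Kx,y\rangle=\kappa_1x_1y_1+\dots+\kappa_mx_my_m,\qquad0<\kappa_i<1.$$

**Remark 4.1.** The condition $\sum\varepsilon_k<\infty$ in Theorem 3.1 is necessary. Take $m=n=1$, $f=0$, $g=|\cdot|$ and $x^0=\bar y^0=0$. As long as $|x^k|\le1/2$, the exact correction gives $\bar y^k=0$, and every $y^{k+1}$ with $|y^{k+1}|\le\min\{\varepsilon_{k+1}/4,1/2\}$ satisfies (3.1). The exact primal step is $x^{k+1}=x^k-\kappa_1y^{k+1}$. If $\sum\varepsilon_k=\infty$, it can carry $x^k$ between $-1/2$ and $1/2$ infinitely often.

In the remaining examples only the correction is inexact. A *run* starts at $x^0=0$, $\bar y^0=0$, performs (3.1) and (3.2) exactly, and sets
$$\bar y^{k+1}=\operatorname{prox}_g(\bar y^k+Kx^{k+1}+e^k),\qquad\|e^k\|\le r_k.\tag{4.1}$$
By Lemma 2.1, every run is an instance of Algorithm 1, whatever the $\delta_k$ are.

We may always decrease the tolerances, and we do so to ensure $\sum r_k^2<\infty$. If the hypothesis is $kr_k\to\infty$ or $k\ln k\,r_k\to\infty$, replace $r_k$ by $\min\{r_k,(k+1)^{-2/3}\}$. If it is $\sum r_k=\infty$, replace $r_k$ by $r_k'/(1+r_0'+\dots+r_k')$, where $r_k'=\min\{r_k,1\}$. By the Abel-Dini theorem, the latter sequence is square summable but not summable. The hypothesis is preserved in each case, and Lemma 3.2 applies whenever the saddle set is nonempty and bounded.

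### 4.1 Dual dimensions two and at least five

**Theorem 4.1.** *Suppose that either*

*(a) $n\ge5$ and $\sum\sqrt{\varepsilon_k}=\infty$, or*

*(b) $n\ge2$ and $k\sqrt{\varepsilon_k}\to\infty$.*

*Let $f$ be the indicator function of the first coordinate axis. There is a Lipschitz convex $g$ for which $Y^*=\{0\}$ and $X^*$ is a nondegenerate segment, and a run in which $y^k\to0$, $\bar y^k\to0$ and every point of $X^*$ is a cluster point of $\{x^k\}$.*

*Proof.* Identify $x\in\operatorname{dom}f$ with its first coordinate $s$. Write $y=(p,u)\in\mathbb R\times\mathbb R^{n-1}$ and $\kappa=\kappa_1$, so that $Kx=(\kappa s,0)$.

*Step 1: caps.* The construction consists of rounds $\nu=1,2,\dots$, each with finitely many stages. For round $\nu$ put $\zeta_\nu=10^{-\nu}$ and $\theta=M_\nu^{-1/2}$, where the positive integer $M_\nu$ is chosen below. Let $\mathcal E_\nu$ be a maximal set of unit vectors of $\mathbb R^{n-1}$ with pairwise distances at least $\theta$. Put
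$$a_l=\zeta_\nu(1-\theta^2/2)^l\in[\zeta_\nu/2,\zeta_\nu],\qquad0\le l\le M_\nu.$$
The round has one stage for each pair $(l,v)$ with $0\le l<M_\nu$ and $v\in\mathcal E_\nu$, in order of increasing $l$. Number the stages of all rounds consecutively. If stage $i$ corresponds to $(l,v)$, let
$$z_i=a_lv,\qquad\ell_i(u)=(\langle v,u\rangle-a_{l+1})_+,\qquad h_i=a_l-a_{l+1}\in[\zeta_\nu\theta^2/4,\ \zeta_\nu/2].$$
Distinct elements of $\mathcal E_\nu$ have inner product at most $1-\theta^2/2$, and the radii decrease. Therefore
$$\ell_i(z_i)=h_i,\qquad\ell_j(z_i)=0\quad(j<i).\tag{4.2}$$

We choose numbers $\Lambda_i>0$ such that
$$\sum_{i\text{ in round }\nu}\Lambda_ih_i\ge\nu.\tag{4.3}$$
In case (a), let $\Lambda_i=h_i/8$. The balls of radius $\theta$ around $\mathcal E_\nu$ cover a sphere of dimension $n-2\ge3$, so $|\mathcal E_\nu|\ge c\theta^{-3}$. The sum in (4.3) is then at least $c\,\theta^{-2}\theta^{-3}\zeta_\nu^2\theta^4=c\zeta_\nu^2/\theta$, and we take $M_\nu$ large. In case (b), let $M_\nu=1$ and $\Lambda_i=\nu/h_i$.

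*Step 2: times and slopes.* Let $N_1=0$ and $\mu_0=1$. Given $N_i$, choose $T_i>N_i$ with $\sum_{N_i\le k<T_i}r_k\ge1$. In case (b), require also that $r_k\ge2\Lambda_i/k$ for all $k\ge T_i$. Then choose $\mu_i\in(0,\mu_{i-1}]$ such that
$$\mu_i(T_i+1)\le h_i/8\qquad\text{and}\qquad N_{i+1}:=T_i+\Lambda_i/\mu_i\ \text{ is an integer}.$$
In case (b) we have $N_{i+1}\le2\Lambda_i/\mu_i$, so $r_k\ge\mu_i$ for $T_i\le k<N_{i+1}$.

Let $g_+$ be the supremum of $\mu_i\ell_i$ over the stages of the even rounds, and $g_-$ the supremum over those of the odd rounds. Define
$$g(p,u)=\max\{\kappa p+g_+(u),\ -\kappa p+g_-(u)\}.$$
This function is convex and Lipschitz, and $g(p,u)\ge\kappa|p|=g(p,0)$. If $u\ne0$, every $\mathcal E_\nu$ contains a vector $v$ with $\langle v,u\rangle\ge\|u\|/2$. Taking $\nu$ large shows that $g(0,u)>0$. Hence $X^*=[-1,1]$ and $Y^*=\{0\}$.

*Step 3: the dual iterates.* Write $y^k=(p^k,u^k)$ and $\bar y^k=(\bar p^k,\bar u^k)$. For $N_i\le k<N_{i+1}$, let $e^k$ have zero $p$-component and point from $\bar u^k$ towards $z_i$, with length $\min\{r_k,\|\bar u^k-z_i\|\}$.

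By (4.2) and the monotonicity of the slopes, $g(p,z_i)\le g(p,u)+\mu_i\|u-z_i\|$ for all $(p,u)$. If $(p,u)=\operatorname{prox}_g(p_0,u_0)$, the subgradient inequality thus gives $\langle u_0-u,z_i-u\rangle\le\mu_i\|u-z_i\|$. It follows that $\|u-z_i\|\le\|u_0-z_i\|+\mu_i$. With $d_k=\|\bar u^k-z_i\|$, we obtain
$$d_{k+1}\le(d_k-r_k)_++\mu_i,\qquad\|u^{k+1}-z_i\|\le d_k+\mu_i\qquad(N_i\le k<N_{i+1}).\tag{4.4}$$

Suppose that $d_{N_i}\le1$, as is true for $i=1$. Then $d_{T_i}\le\mu_iT_i$. For $k\ge T_i$ we get $d_k\le\mu_ik$ in case (a), and $d_k\le\mu_iT_i$ in case (b). In both cases
$$d_k+\mu_i\le h_i/4\qquad(T_i\le k\le N_{i+1}).\tag{4.5}$$
If stage $i$ belongs to round $\nu$, the next stage therefore starts within $3\zeta_\nu\le1$ of $z_{i+1}$. By induction, (4.5) holds for all $i$.

Let round $\nu$ consist of the stages $i_0,\dots,i_1$, and consider $T_{i_0}\le k<N_{i_1+1}$. By (4.4) and (4.5), $\|u^{k+1}\|\le5\zeta_\nu$. Hence all $\ell_j$ of earlier rounds vanish at $u^{k+1}$. The functions $\mu_j\ell_j$ of later rounds are at most $\mu_{i_1+1}\le1/N_{i_1+1}$ there. Moreover, $\ell_i(u^{k+1})\ge h_i/2$ for the $\Lambda_i/\mu_i$ indices $k\in[T_i,N_{i+1})$. By (4.3),
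$$(-1)^\nu\sum_{T_{i_0}\le k<N_{i_1+1}}(g_+-g_-)(u^{k+1})\ge\frac\nu2-1.\tag{4.6}$$

*Step 4: the primal iterates.* By Lemma 3.2, $y^k\to0$, $\bar y^k\to0$ and $\operatorname{dist}(s^k,[-1,1])\to0$.

Suppose that $\limsup s^k<1$. Step (3.1) provides a subgradient of $g$ at $y^{k+1}$ whose $p$-component is $\kappa s^k+\bar p^k-p^{k+1}$. For large $k$ this is less than $\kappa$, so the second term in the maximum defining $g$ is active at $y^{k+1}$. Therefore
$$s^{k+1}-s^k=-\kappa p^{k+1}\ge\tfrac12(g_+-g_-)(u^{k+1}).$$
By (4.6) for even $\nu$, this contradicts the boundedness of $\{s^k\}$. Thus $\limsup s^k=1$. The odd rounds give $\liminf s^k=-1$ in the same way. Since $s^{k+1}-s^k\to0$, the cluster set is $[-1,1]$. ∎

### 4.2 Dual dimensions three and four

We first study a slow oscillator that is driven by small errors and strikes a slightly tilted wall. For $a\in(0,1/10]$, $M>0$ and $\omega\in(0,1)$, let
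$$Q=\{(s,t):|t|\le a(2+s)\},\qquad b_k=\begin{cases}\dfrac M{k\ln(1/\omega)},&\omega^{-1}\le k\le\omega^{-3/2},\\[1ex]0,&\text{otherwise}.\end{cases}$$
Consider the recursion
$$\begin{aligned}(s_{k+1},t_{k+1})&=\operatorname{Proj}_Q\big(s_k,\ t_k-\omega(w_k+\omega t_k)\big),\\w_{k+1}&=w_k+\omega t_{k+1}+b_k\operatorname{sign}(w_k+\omega t_{k+1}).\end{aligned}\tag{4.7}$$

**Lemma 4.1.** *For each $a$ there is $M$ such that the following holds for all small $\omega$. Start (4.7) at a time $0\le N_0\le1/\omega$ with $-1\le s_{N_0}\le1/2$, $|t_{N_0}|\le4a$ and $a/2\le w_{N_0}\le2a$. Then $s_k>1/2$ for some $k$. Up to and including the first such $k$, we have $|s_k|\le1$, $|t_k|\le4a$ and $|w_k|\le30a$.*

*Proof.* The constants $c,C$ in this proof are absolute. Given $M$, take $\omega<1/100$ so small that $b_k\le\omega a/12$ for all $k$. Put $\tilde t_k=t_k-\omega(w_k+\omega t_k)$. The projection preserves the sign of $\tilde t_k$, and for some $\chi_k\ge0$,
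$$|t_{k+1}|=|\tilde t_k|-\chi_k,\qquad s_{k+1}=s_k+a\chi_k.$$
If $\chi_k>0$, then $|t_{k+1}|=a(2+s_{k+1})\ge a$.

*Step 1: upper bounds.* As long as $s_k\le1/2$ and $|w_k|\le30a$, induction gives
$$|\tilde t_k-t_k|\le31\omega a,\quad|\tilde t_k|\le5a,\quad s_{k+1}\le1,\quad|t_{k+1}|\le3a,\quad|w_{k+1}-w_k|\le4\omega a.$$
Consider a maximal stretch of indices on which $w_k\ge2a$. It begins with $w_k\le3a$, and on it $t_{k+1}\le\max\{t_k-\omega a,-a\}$. After at most $6/\omega$ steps we have $t_k\le-a$, and from then on $w_k$ decreases. Hence $w_k\le27a$. Symmetrically, $w_k\ge-27a$. This proves the stated bounds.

*Step 2: energy.* Suppose that $s_k\le1/2$ for all $k\le N_1:=\lfloor\omega^{-3/2}\rfloor$, and let $E_k=t_k^2+w_k^2$. We have
$$t_{k+1}^2\ge t_k^2-2\omega t_kw_k-2\omega^2t_k^2-10a\chi_k,\qquad w_{k+1}^2\ge w_k^2+2\omega t_{k+1}w_k+2b_k(|w_k|-3\omega a).$$
Since $|t_{k+1}-t_k|\le31\omega a+\chi_k$, it follows that
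$$E_{k+1}-E_k\ge2b_k|w_k|-C\omega^2a^2-C(s_{k+1}-s_k).\tag{4.8}$$
Initially $E_{N_0}\ge a^2/4$, and a step with $\chi_k>0$ ends with $E_{k+1}\ge a^2$. All other steps together lose at most $C\sqrt\omega\,a^2$. So for small $\omega$ we have $E_k\ge a^2/5$ on $[N_0,N_1]$.

*Step 3: work done by the errors.* While $|w_k|<a/4$, we have $|t_k|>a/3$. Then $t_k$ keeps its sign, and $w_k$ moves in one direction by at least $\omega a/4$ per step. This cannot last for $\lceil3/\omega\rceil$ consecutive indices. Also, $|w_k|\ge a/4$ implies $|w_{k+l}|\ge a/8$ for $0\le l\le1/(32\omega)$. Hence $\sum|w_k|\ge a/(256\omega)$ over any $\lceil4/\omega\rceil$ consecutive indices of $[N_0,N_1]$. Cutting $[1/\omega,N_1)$ into such intervals gives, for small $\omega$,
$$\sum_{N_0\le k<N_1}b_k|w_k|\ge\frac{cMa}{\ln(1/\omega)}\sum_{1\le j\le c\,\omega^{-1/2}}\frac1j\ge c'Ma,$$
with $c'>0$ absolute. On the other hand, summing (4.8) bounds the left side by an absolute constant. This is a contradiction if $M$ is a large multiple of $1/a$. ∎

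Now let $m\ge2$, $n\ge3$ and $k\ln k\,r_k\to\infty$. The domains of $f$ and $g$ will fix all coordinates at zero except $x=(s,t):=(x_1,x_2)$ and $y=(q,u):=(y_2,y_3)$. We work in these two planes, where the coupling is $\kappa tq$ with $\kappa=\kappa_2$.

Let $\mathcal P$ be the class of pairs $(f,g)$ of nonnegative convex functions such that $\operatorname{dom}f=[-1,1]^2$, $\operatorname{dom}g$ is the closed unit disc, both functions are continuous on their domains, $f(s,0)=0$ for $|s|\le1$, and $g(0)=0$. We give $\mathcal P$ the uniform metric, in which it is complete. The origin is a saddle point of each pair in $\mathcal P$. For fixed errors, each iterate of a run depends continuously on $(f,g)\in\mathcal P$, by strong convexity of the subproblems.

**Lemma 4.2.** *Let $(f,g)\in\mathcal P$, $\sigma\in\{-1,1\}$ and $\eta\in(0,1)$, and let errors $e^k$ with $\|e^k\|\le r_k$ be prescribed for $k<N$. There is a pair in $\mathcal P$ within distance $\eta$ of $(f,g)$, with $Y^*=\{0\}$, that has a run using the prescribed errors in which $\sigma s^k>1/2$ for some $k>N$.*

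*Proof.* By reflecting $s$ we may take $\sigma=1$. Choose $a\in(0,\eta/31]$ such that $f\le\eta$ on $[-1,1]\times[-3a,3a]$ and $g(y)\le\eta$ for $\|y\|\le31a$. Take $M$ from Lemma 4.1. For $0\le\omega<\kappa$, let $v_\omega=(\omega/\kappa,\sqrt{1-\omega^2/\kappa^2})$, and define
$$\tilde f=(f-\eta)_++\eta\operatorname{dist}(\cdot,Q),\qquad g_\omega=(g-\eta)_++\eta\operatorname{dist}(\cdot,\mathbb Rv_\omega).$$
The pair $(\tilde f,g_\omega)$ lies in $\mathcal P$, within distance $\eta$ of $(f,g)$. Its dual solutions satisfy $g_\omega(y)=0$, so they lie on $\mathbb Rv_\omega$. They also have $q=0$, because $\tilde f$ vanishes near the primal solution $0$. Thus $Y^*=\{0\}$ when $\omega>0$.

First take $\omega=0$. Then $(0,av_0)$ is a saddle point. After the prescribed steps, put
$$\bar y^{k+1}=\operatorname{prox}_{g_0+r_k\|\cdot-av_0\|}(\bar y^k+Kx^{k+1}).$$
This has the form (4.1), with $\langle e^k,\bar y^{k+1}-av_0\rangle=-r_k\|\bar y^{k+1}-av_0\|$. Adding (3.4) and (3.5) at $(0,av_0)$ gives $\sum r_k\|\bar y^{k+1}-av_0\|<\infty$. Since $\sum r_k=\infty$, we get $\liminf\|\bar y^k-av_0\|=0$.

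Primal solutions are zeros of $\tilde f$, so they have $|t|\le3a$. By Lemma 3.2 there is therefore $N_0>N$ such that, for $\omega=0$,
$$|t^{N_0}|<4a,\qquad\|\bar y^{N_0}-av_\omega\|<a/2.$$
Freeze the errors before $N_0$. By continuity, both inequalities hold for the pair $(\tilde f,g_\omega)$ when $\omega>0$ is small. Take $\omega$ so small that, in addition, $N_0\le1/\omega$, Lemma 4.1 applies, and $b_k\le r_k$ for all $k$. The last condition can be met because $b_k$ vanishes for $k<1/\omega$ and is at most $3M/(2k\ln k)$ otherwise.

If $s^{N_0}>1/2$, we are done. If not, put $w_k=\langle\bar y^k,v_\omega\rangle$ and use the errors
$$e^k=b_k\operatorname{sign}(w_k+\omega t^{k+1})\,v_\omega\qquad(k\ge N_0).$$
We check by induction that $(s^k,t^k,w_k)$ follows (4.7) until $s^k$ exceeds $1/2$. For a closed convex set $F$, the proximal operator of $\eta\operatorname{dist}(\cdot,F)$ equals $\operatorname{Proj}_F$ at points within distance $\eta$ of $F$. Adding a nonnegative function that vanishes at this projection does not change the minimizer.

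By the bounds of Lemma 4.1, the three inputs of an iteration are within $5a\le\eta$ of $\mathbb Rv_\omega$, $Q$ and $\mathbb Rv_\omega$, respectively. Their projections lie in $\{\|y\|\le31a\}$ or in $[-1,1]\times[-3a,3a]$, where $(g-\eta)_+$ or $(f-\eta)_+$ vanishes. So all three steps are projections. Since $\langle Kx,v_\omega\rangle=\omega t$, they give $y^{k+1}=(w_k+\omega t^k)v_\omega$ and then (4.7). Lemma 4.1 completes the proof. ∎

**Theorem 4.2.** *Suppose that $m\ge2$, $n\ge3$ and $k\ln k\,\sqrt{\varepsilon_k}\to\infty$. There are $f$ and $g$ with compact domains for which $Y^*=\{0\}$, and a run in which $y^k\to0$, $\bar y^k\to0$ and $\{x^k\}$ does not converge.*

*Proof.* Start with any $(f_0,g_0)\in\mathcal P$, $k_0=0$ and $\eta_0=1/2$. For $i\ge1$, apply Lemma 4.2 to $(f_{i-1},g_{i-1})$ with $N=k_{i-1}$, $\sigma=(-1)^i$ and $\eta=\eta_{i-1}$. This gives a pair $(f_i,g_i)$, a time $k_i>k_{i-1}$ and an extension of the errors to all $k<k_i$.

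Choose $\eta_i\in(0,\eta_{i-1}/2]$ such that every pair of $\mathcal P$ within $2\eta_i$ of $(f_i,g_i)$ satisfies, with these errors,
$$(-1)^is^{k_i}>1/2\qquad\text{and}\qquad Y^*\subset\{\|y\|\le1/i\}.\tag{4.9}$$
The first condition can be met by continuity. The second can be met because the domains are compact, and limits of saddle points of uniformly convergent problems are saddle points of the limit problem.

The pairs $(f_i,g_i)$ converge in $\mathcal P$, and the limit is within $2\eta_i$ of $(f_i,g_i)$ for every $i$. So it satisfies (4.9) for all $i$. Hence $Y^*=\{0\}$ and $\{s^k\}$ does not converge. The dual iterates tend to $0$ by Lemma 3.2. ∎

**Remark 4.2.** Consider the tolerances $\delta_k,\varepsilon_k=O(k^{-2\alpha-1})$, $\alpha>0$, studied in [6]. By the results above, primal convergence is guaranteed on all problems of dual dimension $n$ with a nonempty bounded saddle set exactly when $n=1$, or $n=2$ and $\alpha\ge1/2$, or $n\ge3$ and $\alpha>1/2$.

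## 5 Conclusions

For problems with a nonempty bounded saddle set, the condition $\sum\sqrt{\varepsilon_k}<\infty$ of [6] is necessary for primal convergence from dual dimension five on. This remains so when the dual solution is unique and only the correction step is inexact. In dimensions three and four it can be replaced by $\sqrt{\varepsilon_k}=O(1/(k\ln k))$, and in dimension two by $\sqrt{\varepsilon_k}=O(1/k)$. Over all problems of these dual dimensions, both orders are optimal.

Two cases are not settled here. For $n=3,4$ with a single primal variable, the optimal order lies between $1/(k\ln k)$ and $1/k$, and we have not determined it. For $n=2,3,4$, we have not characterized the irregular tolerance sequences that meet neither the sufficient conditions nor the hypotheses of the counterexamples.
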